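Claude

*Autonomous unpublished manuscript*

UDC 519.85+510.52

MATHEMATICS

# ON THE KUHN–TUCKER THEOREM AND THE REDUCTION OF ITERATED SEMIDEFINITE PROGRAMS TO A SINGLE ONE

**Abstract.** Consider a computation made of arithmetic operations, comparisons and exact least-norm solutions of linear matrix inequalities, where any result may serve as a coefficient later on. We prove that it can be replaced by one linear matrix inequality of polynomial size, with coefficients affine in the input. In particular, polynomial-time Turing and many-one reducibility to semidefinite feasibility coincide. For smallest-eigenvalue constraints, a necessary and sufficient condition for the Kuhn–Tucker theorem can be written as one such inequality. If the underlying set is a projected spectrahedron, recognizing the validity of that theorem is complete for the universal theory of the reals. Finally, every semialgebraic family of extremal problems has an exact semidefinite dual, with no bound claimed on its size.

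---

The known exact tests for degenerate convex problems typically proceed in stages, each stage being formed from the solution of the preceding one. This note shows that in semidefinite programming all the stages can be merged into one, at polynomial cost.

**Problem I (the convex problem).** A convex set $X^0\subset R^m$ and finite concave functions $g^1,\dots,g^n,f$ on $R^m$ are given. Maximize $f$ on
$$\Omega=\{x\in X^0: g^j(x)\ge0,\ j=1,\dots,n\}.$$

An optimal vector $x^0$ **has multipliers** if $f(x)+\sum\lambda_jg^j(x)\le f(x^0)$ on $X^0$ for some $\lambda\ge0$, that is, if $(x^0,\lambda)$ is a saddle point of the Lagrange function. Adapting the notation of ⁽¹⁾, we write (!) for the assertion that every optimal vector of every $f$ has multipliers. It suffices to check (!) for linear $f$, because an optimal vector remains optimal for a suitable supergradient of $f$.

**Problem II (the semidefinite problem).** Symmetric matrices $A_0,\dots,A_m$ are given. Decide whether the linear matrix inequality (LMI) $A(x)=A_0+\sum x_iA_i\succeq0$ is solvable. If it is, find its solution of least Euclidean norm.

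Kaplan and Rubinshtein ⁽¹⁾, extending Kuhn and Tucker ⁽²⁾, characterized (!) through a chain of tangent cones, each taken at a point of its predecessor. Facial reduction ⁽³⁾ is another such chain. Slater's condition, which is only sufficient, asks merely for a solution of one convex system. It is natural to ask when an iterated test can be put in that form.

For one particular chain the answer is known. Ramana's exact dual ⁽⁴⁾ encodes facial reduction in a single semidefinite program (see ⁽⁵⁾, ⁽⁶⁾), so that unsolvability of an LMI is equivalent to solvability of another. Hu ⁽⁷⁾ recently did the same for second-order cones. Tarasov and Vyalyi ⁽⁸⁾ reduced one comparison of two arithmetic circuits to Problem II, and linear programs simulate Boolean circuits ⁽⁹⁾.

Theorem 1 below treats arbitrary chains. The difficulty is that a solution of one problem becomes a coefficient of the next, and so multiplies its unknowns. We first fix terminology.

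A **system** with data $a\in R^k$ and unknowns $y$ is an inequality
$$F_0(a)+\sum_i y_iF_i(a)\succeq0, \tag{1}$$
where the symmetric matrices $F_i(a)$ are affine in $a$. Its **size** is $k$ plus the number of unknowns plus the order of the matrices. Several conditions are combined as diagonal blocks, and an equation is a pair of blocks of order 1. The notation $u^2\le vw$ stands for $\begin{pmatrix}v&u\\u&w\end{pmatrix}\succeq0$. A system whose blocks have order at most 2 is a **second-order cone system**.

The system **defines** a map $\varphi:R^k\to R^l$ if it is solvable for every $a$, and $l$ designated unknowns equal $\varphi(a)$ in every solution. It is a **criterion** for $S\subset R^k$ if it is solvable exactly for $a\in S$. Farkas' lemma, for example, gives a criterion for the unsolvability of linear inequalities.

The **$\lambda$-copy** of (1) is $\lambda F_0(a)+\sum y_i'F_i(a)\succeq0$, in new unknowns $y'$. Here $\lambda$ may itself be an unknown. For $\lambda>0$ its solutions are $\lambda$ times those of (1), and for $\lambda=0$ it has the zero solution.

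A **program** with input $a\in R^k$ is a finite sequence of steps. The arguments of a step are inputs, real constants or results of earlier steps. There are three kinds of step:

1. The result is $u+v$ or $uv$.
2. The results are $(1,1/v)$ if $v>0$, and $(0,0)$ otherwise.
3. The arguments are the entries of $A_0,\dots,A_m$. The results are $(1,x^*)$ if Problem II has the solution $x^*$, and $(0,0)$ if it has none. This is a **solver step**.

Some results are designated as outputs. The size of a program is $k$ plus the total number of arguments and results of its steps. Every step is defined for all arguments, so a choice between two values is made by multiplying them by zeros and ones. A program **decides** $S$ if it outputs the indicator function of $S$.

We use the following known theorem.

**Exact duality** ⁽⁴⁾. *For the problem $\sup\{c\cdot x: A(x)\succeq0\}$ one can construct, in time polynomial in its dimensions, an inequality $R(A,y)+R'(c)\succeq0$ and a function $\rho(A,y)$. They have rational coefficients, $R$ and $\rho$ are affine in $A=(A_i)$ and in $y$ separately, and $R'$ is linear. Feasible $x,y$ satisfy $c\cdot x\le\rho(A,y)$. If the problem is feasible and its value is finite, some feasible $y$ makes $\rho(A,y)$ equal to that value.*

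By Theorem 3.5 of the preprint ⁽⁷⁾, the dual can be taken with blocks of order at most 2 when $A$ has such blocks. We need this only for the assertions about solver steps with such blocks.

An optimal solution, when one exists, is obtained by a solver step applied to the primal constraints, the dual constraints and the equation $c\cdot x=\rho$. Thus programs can also optimize.

**Lemma 1.** a) *Let $Z=\tau\begin{pmatrix}1&v\\v&v^2\end{pmatrix}$ with $\tau>0$. The conditions*
$$0\preceq U\preceq Z,\qquad 0\preceq V\preceq Z,\qquad y=U_{11}-V_{11},\qquad w=U_{12}-V_{12} \tag{2}$$
*are solvable in $U,V$ if and only if $w=vy$ and $|y|\le\tau$.*

b) *Let $s=v^2$. The inequality*
$$\begin{pmatrix}1&v&y\\ v&s&w\\ y&w&t\end{pmatrix}\succeq0 \tag{3}$$
*implies $w=vy$. Conversely, it holds when $w=vy$ and $t\ge y^2$.*

**Proof.** Since $Z$ has rank one, the matrices between $0$ and $Z$ are exactly $\alpha Z$ with $0\le\alpha\le1$. This gives a).

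The quadratic form of the matrix in (3) vanishes at $(v,-1,0)$. This vector therefore lies in the kernel, whence $w=vy$. Conversely, for $w=vy$ the matrix equals $(1,v,y)^T(1,v,y)+(t-y^2)e_3e_3^T$. ∎

These are the standard descriptions of a face and of a tangent space of the semidefinite cone, as used in ⁽⁴⁾–⁽⁷⁾. For us they mean that *multiplication by $v$ is a convex constraint once both $v$ and $v^2$ have been forced to their exact values*. The next lemma supplies the squares.

**Lemma 2.** *If a system of size $L$ defines $\varphi:R^k\to R^l$, then a system of size $O(lL)$ defines $(\varphi,\varphi_1^2,\dots,\varphi_l^2)$. It consists of copies of the given system and of linear conditions.*

**Proof.** Let $o$ be the unknown equal to $\varphi_i(a)$. Adjoin a $\lambda'$-copy and a $\lambda''$-copy of the system, with corresponding unknowns $o',o''$, and the conditions
$$\lambda'\ge1,\qquad\lambda''\ge1,\qquad\lambda'-\lambda''=o,\qquad s=o'-o''.$$
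These can always be satisfied. In every solution $o'=\lambda'\varphi_i(a)$ and $o''=\lambda''\varphi_i(a)$, so $s=\varphi_i(a)^2$. Do this for each $i$. ∎

**Lemma 3.** *Each step of a program, regarded as a function of its arguments, is defined by a system of polynomial size. It is a second-order cone system for steps of kinds 1 and 2, and for solver steps with blocks of order at most 2.*

**Proof.** A sum is defined by $o=u+v$, and a product by $y=v$, $o=uy$.

For kind 2, take unknowns $\beta,y,t$ with
$$0\le\beta\le1,\qquad y\ge0,\qquad vy=\beta,\qquad v(1-\beta)\le0,\qquad y^2\le\beta t.$$
This system is always solvable. It forces $(\beta,y)=(1,1/v)$ for $v>0$, and $(\beta,y)=(0,0)$ for $v\le0$.

For a solver step we form two systems. The first, $P$, comes from the problem of maximizing $-\sum r_i$ subject to $A(x)\succeq0$ and $x_i^2\le r_i$. It consists of these constraints, those of the exact dual, and the equality of the two objectives. It is solvable if and only if $A(x)\succeq0$ is, and then $x=x^*$ in every solution.

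The second, $Q$, consists of the constraints of the exact dual of
$$\sup\Big\{\tau:\ \tau A_0+\sum x_iA_i\succeq0,\ \tau\ge0\Big\}.$$
This value is $+\infty$ if $A(x)\succeq0$ is solvable, and $0$ otherwise. Hence exactly one of $P,Q$ is solvable.

Now take $0\le\beta\le1$, the $\beta$-copy of $P$, the $(1-\beta)$-copy of $Q$, and the conditions $x_i^2\le\beta t$ on the unknowns $x$ of the first copy. If $P$ is solvable, this forces $\beta=1$ and $x=x^*$. If $Q$ is solvable, it forces $\beta=0$ and $x=0$. In both cases a solution exists, with zero in the unused copy. ∎

The last lemma concerns Problem I with
$$X^0=R^m,\qquad g^j(x)=\lambda_{\min}(A^j(x)), \tag{4}$$
where the $A^j(x)$ are symmetric matrices affine in $x$. Put $A(x)=\operatorname{diag}(A^1(x),\dots,A^n(x))=A_0+\mathcal Ax$. For $x\in\Omega$ let
$$M(x)=\{\mathcal A^*Y: Y\succeq0,\ \langle Y,A(x)\rangle=0\}.$$
The lemma is a form of Pataki's criterion ⁽¹⁰⁾.

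**Lemma 4.** *Assume (4), and let $\bar x$ be a relative interior point of $\Omega$. Put $E=(\operatorname{aff}\Omega-\bar x)^\perp$. Then (!) holds if and only if $E\subset M(\bar x)$.*

**Proof.** Let $N(x)$ be the cone of vectors $c$ such that $x$ minimizes $c\cdot x'$ over $x'\in\Omega$. The cone $M(x)\subset N(x)$ is generated by the supergradients of the constraints active at $x$. Thus (!) means that $M(x)=N(x)$ throughout $\Omega$.

*Necessity* follows from $N(\bar x)=E$.

*Sufficiency.* Every $x\in\Omega$ is an end of a segment in $\Omega$ having $\bar x$ in its relative interior. Hence $\ker A(\bar x)\subset\ker A(x)$ on $\Omega$, and so on $\operatorname{aff}\Omega$. In particular, $M(\bar x)\subset M(x)$.

On $\operatorname{aff}\Omega$ the inequality $A(x)\succeq0$ is therefore equivalent to its compression to the range of $A(\bar x)$, which holds strictly at $\bar x$. The multiplier theorem under Slater's condition gives $N(x)\subset M(x)+E\subset M(x)$. ∎

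**Theorem 1.** *The map computed by a program of size $L$ is defined by one system of size polynomial in $L$. If the constants of the program are rational, the system has rational coefficients and can be constructed in polynomial time. If there are no solver steps, or all of them have blocks of order at most 2, it is a second-order cone system.*

**Proof.** By Lemmas 3 and 2, step $j$ has a system $\Phi_j$ of polynomial size whose data are the arguments of the step. It contains, for each result, an unknown $o$ equal to that result and an unknown $s$ equal to its square. Append a last system that merely copies the outputs into new unknowns.

Replace each $\Phi_j$ by its $\tau_j$-copy, where $\tau_j\ge1$ is a new unknown. For the last system require $\tau_j=1$. An argument $v$ now occurs only in products $vy$ with unknowns $y$ of the copy, $\tau_j$ included.

If $v$ is an input or a constant, leave the product as it is. Suppose $v$ is a result of an earlier step $i$, represented there by the unknowns $o,s$. Then replace $vy$ by a new unknown $w$, subject to (2) with new matrices $U,V$ and with
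$$Z=\begin{pmatrix}\tau_i&o\\ o&s\end{pmatrix}. \tag{5}$$
All conditions are now affine in the unknowns, with coefficients affine in $a$. Each product adds boundedly many blocks of order at most 2. The system of an earlier step is never duplicated when its result is used, so the total size is polynomial.

We show by induction that, in any solution, the unknowns of copy $j$ divided by $\tau_j$ solve $\Phi_j$ at the true values of its arguments. Suppose this holds before step $j$. Then each matrix (5) used at step $j$ equals $\tau_i\begin{pmatrix}1&v\\v&v^2\end{pmatrix}$, with $v$ the true value. Lemma 1a gives $w=vy$ for every replaced product, which proves the claim for $j$. In particular, the unknowns of the last system equal the outputs.

It remains to produce a solution. Fix a solution of each $\Phi_j$ at the true values of its arguments. Choose the numbers $\tau_j$ in reverse order, starting from 1, and multiply the $j$-th solution by $\tau_j$. Take each $\tau_i$ at least as large as the absolute values of all unknowns, including the $\tau_j$, in the later copies. By Lemma 1a all the conditions (2) can then be met. ∎

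Rescaling in reverse order is a device of ⁽⁶⁾, ⁽⁷⁾. The use of a primal and a dual program to bound a computed number from both sides goes back to ⁽⁸⁾.

**Corollary.** *Suppose a language is decided in polynomial time by a Turing machine with an oracle for solvability of rational LMIs. Then it is polynomial-time many-one reducible to that problem. The same holds for unit-cost real-number machines with rational constants and an instruction that solves Problem II. Without that instruction, the reduction is to second-order cone feasibility.*

Indeed, the usual simulation of machines by circuits ⁽¹¹⁾ turns the computation on inputs of a given length into a program, in polynomial time. Queries are padded with zeros to a common format, which changes neither solvability nor the least-norm solution. Apply Theorem 1, substitute the input, and require the output to be 1.

To describe which sets have small criteria, associate with $S\subset R^k$ the convex set
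$$\widehat S=\{(a,s): s>|a|^2\}\cup\{(a,|a|^2): a\in S\}.$$
A **lift** of a set is an LMI with constant coefficients whose solution set projects onto it. Its size is its order plus the number of its variables. Lifts of nonclosed sets were studied in ⁽¹²⁾.

**Theorem 2.** *For $S\subset R^k$, each of the following quantities is bounded by a universal polynomial in any other:*

a) *the least size of a program deciding $S$;*

b) *the least size of a criterion for $S$;*

c) *the least size of a lift of $\widehat S$.*

**Proof.** A program gives a criterion by Theorem 1, on requiring the output to be 1. A lift gives a program, which computes $|a|^2$ and makes one solver step.

Now let (1) be a criterion. Regard $a$ as variable and replace each product $a_iy_j$ by a variable $w_{ij}$. Call the resulting matrix $\widetilde F$. Impose
$$\widetilde F+\theta I\succeq0,\qquad a_i^2\le s_i,\qquad \sum s_i+\delta\le s,\qquad\theta^2\le\delta t, \tag{6}$$
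together with (3) for each quadruple $(v,s,y,w)=(a_i,s_i,y_j,w_{ij})$.

These conditions imply $s\ge|a|^2$. If $s>|a|^2$, they are satisfied by $s_i=a_i^2$, $\delta=s-|a|^2$, $y=0$, $w=0$, a large $\theta$ and a sufficiently large $t$. If $s=|a|^2$, they force $s_i=a_i^2$ and $\delta=\theta=0$. By Lemma 1b they are then solvable exactly when (1) is. ∎

Thus every polynomial algorithm in real arithmetic yields an exact theorem of the alternative of polynomial size. For example, Barvinok's algorithm ⁽¹³⁾ decides, in polynomially many operations, whether a fixed number of quadratic forms have a common nonzero real root. The absence of such a root therefore has a second-order cone criterion of polynomial size.

Linear inequalities would not suffice in Theorem 1. The solvability of a diagonal system (1) of order $r$ depends only on the signs of the minors of its augmented coefficient matrix. These minors have degree at most $r$ in $a$. If the system is a criterion for $a_2\ge a_1^{2^q}$, some nonzero minor vanishes on the irreducible boundary curve, so $r\ge2^q$. Yet a program of size $O(q)$ decides this set.

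We return to assertion (!). Pataki ⁽¹⁰⁾ placed the corresponding property of LMIs in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals. It can now be expressed by a single convex system.

**Theorem 3.** *For the constraints (4) there is a system that is solvable if and only if (!) holds. Its data are the coefficients of $A^1,\dots,A^n$, and it can be constructed in time polynomial in $m$ and the total order of these matrices.*

**Proof.** By Theorem 1 it suffices to give a program. A solver step finds $x_0\in\Omega$; if there is none, (!) holds vacuously. Set $\Pi=I$.

A *sweep* consists of the following operation, carried out for each $i=1,\dots,m$ and each sign. Apply a solver step to
$$\tau A(x_0)+\mathcal Ad\succeq0,\qquad\tau\ge1,\qquad\pm(\Pi e_i)\cdot d=1.$$
This is solvable exactly when $\pm(\Pi e_i)\cdot(x-x_0)>0$ for some $x\in\Omega$. If it is, record the point $x_0+d/\tau\in\Omega$ and replace $\Pi$ by $\Pi-(\Pi d)(\Pi d)^T/|\Pi d|^2$.

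The matrix $\Pi$ is always the orthogonal projector onto the complement of the directions $d$ found so far. Its range therefore contains $E$, and each success lowers its rank. After a sweep without success all its columns lie in $E$. Hence after $m$ sweeps its range equals $E$.

The recorded points and $x_0$ now span $\operatorname{aff}\Omega$, so their mean $\bar x$ is a relative interior point of $\Omega$. Finally, $2m$ solver steps test whether all the vectors $\pm\Pi e_i$ lie in $M(\bar x)$. By Lemma 4 this decides (!). ∎

The situation changes when $X^0$ is given by a lift. Write $\forall\mathbb R$ for the class of problems polynomial-time many-one reducible to deciding whether a quantifier-free polynomial formula with integer coefficients holds at all real points. This class contains coNP.

**Theorem 4.** a) *Let a program of size $L$ decide $S\subset R^k$. There exist a closed cone $X^0$, which is a linear image of a semidefinite cone of order polynomial in $L$, linear constraints $g^j$, and linear objectives $f_a$ affine in $a$, with the following properties. For each unit vector $a$, the origin is optimal for $f_a$, and it has multipliers if and only if $a\in S$. Assertion (!) holds if and only if $S$ contains the unit sphere.*

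b) *Deciding (!), for $X^0$ given by a rational lift and rational affine $g^j$, is $\forall\mathbb R$-complete. So is deciding whether a set given by a rational lift is closed.*

**Proof.** a) Take a system in which an unknown $o$ defines the indicator function of $S$. Apply the construction (6), (3) with $s=1$. Add a variable $z$ with $|z|\le1$ and $|z|\le o+\theta$. By the proof of Theorem 2, this is a lift of
$$C=\{(a,z): |a|\le1,\ |z|\le1,\ \text{and } z=0 \text{ whenever } |a|=1,\ a\notin S\}.$$
The closure of $C$ is $\{|a|\le1,\ |z|\le1\}$. So $C$ is closed exactly when $S$ contains the sphere.

The lift has a strictly feasible point: take $a,z,y,w$ zero, $s_i$ and $\delta$ small and positive, $\theta$ large, and then $t$ large. Multiply its constant term by a new variable $\tau$. We obtain a linear pencil $H(p,u)$, where $p=(\tau,a,z)$ and $u$ collects the other variables. Let $K=\{(p,u):H(p,u)\succeq0\}$. On $K$ we have $\tau\ge0$, and $\tau=0$ forces $a=0$, $z=0$. Hence the projection $D$ of $K$ to the $p$-space is the cone generated by $\{1\}\times C$.

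Let $X^0$ be the dual cone of $K$. By strict feasibility it equals $\{H^*Y:Y\succeq0\}$. Write its points as $(\xi,\eta)$, dual to $(p,u)$, and take the constraints $\pm\eta_j\ge0$. Then $\Omega=D^*\times\{0\}$.

The origin is optimal for $-p\cdot\xi$ if and only if $p\in\overline D$. It has multipliers if and only if $p\cdot\xi+u\cdot\eta\ge0$ on $X^0$ for some $u$, that is, if and only if $p\in D$. So $f_a=-(1,a,1)\cdot\xi$ is as required, and (!) fails unless $S$ contains the sphere.

Suppose $S$ contains the sphere, so that $D$ is closed. Let a linear function $-p\cdot\xi-u'\cdot\eta$ attain its maximum on the cone $\Omega$. That maximum is zero, and $p\in D$. Choose $u$ with $(p,u)\in K$. Adding $(u'-u)\cdot\eta$ to the function makes it nonpositive on $X^0$, which gives multipliers. Thus (!) holds.

b) Given a formula, let $S$ consist of one pole of the unit sphere and of the points of the sphere whose stereographic image from that pole satisfies the formula. A program of polynomial size decides $S$. Part a) and the set $C$ then show that both problems are $\forall\mathbb R$-hard.

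For membership, we describe witnesses of failure that a program can check.

A witness that a nonempty set $C$ is not closed is a point $p\in\overline C\setminus C$. One solver step tests $p\in C$. Also, $p\notin\overline C$ if and only if there are a linear objective $c$ in the projected variables and a point $y$ feasible in the exact dual with $\rho\le c\cdot p-1$. This is an LMI in $(c,y)$.

A witness that (!) fails is a pair $(x^0,c)$ such that $x^0\in\Omega$ is optimal for $c$ and has no multipliers. Optimality means that the exact dual over $\Omega$ has a feasible point with $\rho\le c\cdot x^0$. Multipliers exist if and only if, for some $\lambda\ge0$, the exact dual over $X^0$ with objective $c+\sum\lambda_j\nabla g^j$ has a feasible point with $\rho+\sum\lambda_jg^j(0)\le c\cdot x^0$. This is an LMI in $(\lambda,y)$.

By Theorem 1, being a witness is in each case the solvability of one system. Write semidefiniteness as the existence of a Gram factorization. The existence of a witness then becomes an existential polynomial sentence of polynomial length. ∎

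Consequently Theorem 3 cannot be extended to all sets given by lifts, unless the whole universal theory of the reals reduces to semidefinite feasibility.

Our last theorem has no restriction on size, and no hypothesis of convexity or regularity.

**Theorem 5.** *Let $\varphi:R^k\to R\cup\{\pm\infty\}$ be semialgebraic; for example, $\varphi(a)$ may be the supremum in a semialgebraic family of extremal problems with data $a$. Then there is a system (1) in which, for every $a$, the infimum of $y_1$ equals $\varphi(a)$. The infimum is attained whenever it is finite.*

**Proof.** We first show that a program can find the real roots of a monic polynomial $p(t)$ of degree $d\ge1$. We use the moment method (compare ⁽¹⁴⁾). Consider linear functionals $\ell$ on polynomials of degree at most $2d$ with
$$\ell(1)=1,\qquad\big(\ell(t^{i+j})\big)_{i,j=0}^{d}\succeq0,\qquad\ell(p^2)=0. \tag{7}$$
By the Cauchy–Schwarz inequality, $\ell(pq)=0$ whenever $\deg q\le d$.

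Let $b$ be a real polynomial of degree at most 1 that is positive at the real roots of $p$ and nonzero at the other roots. Hermite interpolation of $\sqrt b$, with conjugate branches at conjugate roots, gives $b=h^2+pq$ with real $h,q$ of degree at most $d$. Hence $\ell(b)\ge0$.

If $p$ has no real root, the choice $b=-1$ shows that (7) is unsolvable. If $r$ is its largest real root, the choices $b=r+\varepsilon-t$ with $\varepsilon>0$ give $\ell(t)\le r$. Evaluation at $r$ satisfies (7) and attains this bound. So a program finds $r$ by maximizing $\ell(t)$. Dividing by $t-r$ and repeating gives all the real roots. Steps of kind 2 reduce an arbitrary nonconstant polynomial of bounded degree to the monic case.

The graph of the finite part of $\varphi$ is described by sign conditions on finitely many polynomials $p_j(a,t)$. A finite value $\varphi(a)$ is a root of some $p_j(a,\cdot)\not\equiv0$, since otherwise the same conditions would hold for all nearby $t$. A program can list these roots and select the one satisfying the conditions. It can also decide the semialgebraic sets where $\varphi=+\infty$ and $\varphi=-\infty$.

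By Theorem 1, one system defines the indicators $\chi_+,\chi_-$ of these two sets and a number $o$ equal to $\varphi(a)$ when that is finite. Adjoin new unknowns $y_1,z,t$ with
$$\chi_+=0,\qquad z^2\le\chi_-t,\qquad y_1=o+z.$$
For $\varphi(a)=+\infty$ the result is unsolvable. For $\varphi(a)=-\infty$ it leaves $y_1$ free. Otherwise it forces $y_1=\varphi(a)$. ∎

Exact semidefinite relaxations of polynomial problems, with coefficients depending on the data, were known under nonsingularity assumptions ⁽¹⁵⁾. Theorem 5 needs no such assumption. It applies even to optimization over the convex sets that have no lift ⁽¹⁶⁾; this is possible because the data in (1) multiply the unknowns.

All these results concern exact arithmetic. The systems constructed in Theorem 1 violate Slater's condition, and no polynomial-time algorithm for Problem II is asserted.
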